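# Large deviations for weighted quantile functions under arbitrary tails, with applications to L-statistics

Claude

*Autonomous unpublished manuscript*

**Summary:** Let $F$ be any distribution on the line, $w\ge0$ any integrable weight on $(0,1)$, and $1\le p<\infty$. We prove a large deviations principle (LDP) for the empirical quantile function of an i.i.d. sample, in the weak topology, jointly with the weighted $p$-th moments of its positive and negative parts, viewed in $[0,\infty]$. The rate function is the Kullback information plus two endpoint costs, which we compute for power weights. We deduce a series test that is necessary and sufficient for an LDP with good rate function in $L_p(w)$. We also obtain a full LDP for real L-statistics, with no assumption on $F$, when the score is integrable and has constant sign near each endpoint. The sign condition can be dropped if $F$ has moments of all orders, but not if $F$ is a Pareto law.

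*A.M.S. subject classification:* 60F10, 62G30.
*Key words and phrases:* large deviations, L-statistics, quantile function, Sanov's theorem.

## 1 Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. real random variables with distribution function $F$. Write $X_{(1)}\le\dots\le X_{(n)}$ for the ordered values of $X_1,\dots,X_n$, $F_n$ for their empirical distribution function and $F_n^{-1}$ for its quantile function. The L-statistic with integrable score $a:(0,1)\to\mathbb R^k$ is

$$A_n=\sum_{i=1}^nX_{(i)}\int_{(i-1)/n}^{i/n}a(t)\,dt=\int_0^1a(t)F_n^{-1}(t)\,dt.\tag{1.1}$$

The sample mean corresponds to $a=1$, and $a(t)=4t-2$ gives Gini's mean difference up to the factor $(n-1)/n$. Let $K(G,F)$ be the Kullback information, equal to $\int\log(dG/dF)\,dG$ if $G\ll F$ and to $+\infty$ otherwise. Sanov's theorem suggests that the deviations of $A_n$ are governed by

$$I_0(r)=\inf\Big\{K(G,F):\int|aG^{-1}|<\infty,\ \int aG^{-1}=r\Big\}.$$

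Groeneboom, Oosterhoff and Ruymgaart [5] obtained results of this kind for scores vanishing near $0$ and $1$. Groeneboom and Shorack [6] found the exponential rate for half-lines under a positivity hypothesis on $a$, the condition

$$\int_0^{1/2}\big|a(1-s)F^{-1}(1-e^{-c/s})\big|\,ds<\infty\quad\text{for every }c>0,\tag{1.2}$$

and its counterpart for the lower tail.

Boistard [2] took a functional approach. Her main theorem [2, Theorem 2.1] is an LDP for $F_n^{-1}$ in $L_2(0,1)$ when $Ee^{tX^2}<\infty$ for all $t$. It gives an LDP for $A_n$ whenever $a\in L_2$. The $L_p$ distance between quantile functions is the Wasserstein distance, so the unweighted problem is settled by the following later result (see also Schied [11]). It holds on Polish spaces, and we quote it for the line.

**Theorem 1.1** (Wang, Wang and Wu [12]). *Let $1\le p<\infty$. The empirical measure satisfies the LDP for the Wasserstein distance of order $p$, with good rate function $K(\cdot,F)$, if and only if $Ee^{t|X|^p}<\infty$ for all $t>0$.*

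When only some exponential moments are finite, an extra term is known to appear in the rate function. Léonard and Najim [8] describe it for linear functionals of the empirical measure. Kim and Ramanan [7], extending a Gaussian result of Ben Arous, Dembo and Guionnet [1], prove a joint LDP for the empirical measure and the $p$-th moment of a generalized Gaussian sample, with a linear penalty on the excess moment. Boistard [2, Section 3] finds a linear endpoint term for the exponential law. We take from these works the idea of recording the excess moment as a separate coordinate.

Two other functional results are related to ours. Duffy, Macci and Torrisi [4] treat the path of order statistics in the Skorohod $M_1$ topology. Matzberger and Prochno [10] prove a Sanov theorem for the uniform law on Lorentz balls, which are defined by a power-weighted quantile constraint.

Our main result, Theorem 2.1, is a functional LDP with no tail condition and with an arbitrary integrable weight $w\ge0$ on the ranks. For nonconstant $w$ the weighted moment is not linear in the empirical measure, so Cramér's theorem in vector spaces does not apply to it. The penalty on the excess moment is then no longer linear in general: it may be strictly concave, or even constant on $(0,\infty)$. There are two main consequences.

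* Theorem 2.2 characterizes the triples $(F,w,p)$ for which $F_n^{-1}$ satisfies an LDP with good rate function in $L_p(w)$. The case $w=1$ gives Theorem 1.1 on the line, and hence Boistard's theorem. The case $p=1$, $w=|a|$ gives a condition strictly weaker than that of Groeneboom and Shorack.
* Theorem 2.5 gives a full LDP for $A_n$ for every $F$, provided that $a$ is real and has constant sign near each endpoint. Like Cramér's theorem on the line, it needs no moments. The theorem also covers all real integrable scores when $F$ has moments of all orders. Proposition 2.10 shows that no single finite moment is enough for this.

Section 2 contains these results, with examples and an application to normalized L-statistics. Section 3 extends Boistard's LDP for the exponential law to all laws on $[0,\infty)$ with a finite exponential moment. The standard theorems that we use are listed in the Appendix.

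We identify a distribution function $G$ with its probability measure and put $G^{-1}(t)=\inf\{x:G(x)\ge t\}$. The set $\mathcal M$ of all quantile functions carries the topology of weak convergence of the corresponding laws, metrized by the Lévy distance $d_L$. Convergence in $\mathcal M$ is pointwise convergence at the continuity points of the limit. We write $x^\pm=\max(\pm x,0)$, and $|B|$ for the Lebesgue measure of a set $B$. Our conventions are $\inf\emptyset=\infty$ and $0\cdot\infty=0$. All LDPs have speed $n$.

## 2 LDP for L-statistics without tail condition

The main results are stated in Subsection 2.1 and illustrated in Subsections 2.2 and 2.3. The longer proofs are in Subsection 2.4.

### 2.1 Functional LDP for the empirical quantile function

Fix $1\le p<\infty$ and a nonnegative $w\in L_1(0,1)$. For $g\in\mathcal M$ put

$$S_\pm(g)=\int_0^1(g^\pm)^p\,w\in[0,\infty],\qquad \Sigma(g)=\big(g,S_-(g),S_+(g)\big).$$

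The two ends of the weight and the two tails of $F$ are described by

$$w_-(s)=w(s),\quad w_+(s)=w(1-s),\quad W_\pm(s)=\int_0^sw_\pm,\quad h_\pm(x)=-\log P(X^\pm\ge x)\quad(x\ge0).$$

A *profile* is a nonincreasing function $z:(0,1)\to[0,\infty)$. It represents the sizes of the extreme observations on one side, listed from the most extreme inwards. Let $D_\varepsilon$ be the set of profiles vanishing on $[\varepsilon,1)$. The *cost* and the *yield* of a profile are

$$C_\pm(z)=\int_0^1h_\pm(z(s))\,ds,\qquad Y_\pm(z)=\int_0^1z^pw_\pm=\int_0^\infty W_\pm\big(|\{z>x\}|\big)\,d(x^p),\tag{2.1}$$

where the last equality is Fubini's theorem. Put

$$\varphi_{\pm,\varepsilon}(m)=\inf\{C_\pm(z):z\in D_\varepsilon,\ Y_\pm(z)>m\}.$$

This quantity is nondecreasing in $m$ and nonincreasing in $\varepsilon$. The *endpoint costs* are defined by $\Phi_\pm(0)=0$ and

$$\Phi_\pm(m)=\sup\{\varphi_{\pm,\varepsilon}(m'):0<\varepsilon<1,\ 0\le m'<m\},\qquad 0<m\le\infty.\tag{2.2}$$

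Thus $\Phi_\pm(m)$ is the price of adding $m$ to $S_\pm$ by moving a vanishing fraction of the sample.

**Theorem 2.1.** *For every distribution function $F$, the sequence $Z_n=\Sigma(F_n^{-1})$ satisfies the LDP in $\mathcal X=\mathcal M\times[0,\infty]^2$ with the good rate function*

$$I(G^{-1},u_-,u_+)=K(G,F)+\Phi_-\big(u_--S_-(G^{-1})\big)+\Phi_+\big(u_+-S_+(G^{-1})\big)$$

*if $u_\pm\ge S_\pm(G^{-1})$ for both signs, and $I=\infty$ otherwise. Here $\infty-\infty$ is read as $0$.*

The next theorem says exactly when the two extra coordinates can be removed. For $k\ge1$ and $\lambda>0$, put $\omega_k^\pm=W_\pm(2^{-k})-W_\pm(2^{-k-1})$ and

$$d_k^\pm(\lambda)=\sup\big\{\lambda\,\omega^\pm_k\,x^p-2^{-k}h_\pm(x):\ x\ge0,\ h_\pm(x)\le\lambda2^k\big\}.$$

These numbers lie in $[0,\infty)$, since $h_\pm(0)=0$ and $h_\pm(x)\to\infty$ as $x\to\infty$.

**Theorem 2.2.** *The following assertions are equivalent.*

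*(a) $F_n^{-1}$ satisfies an LDP in $L_p(w)=L_p((0,1),w\,dt)$ with a good rate function.*

*(b) $\Phi_-(m)=\Phi_+(m)=\infty$ for every $m>0$.*

*(c) For every $\lambda>0$,*

$$\sum_{k\ge1}\big(d_k^-(\lambda)+d_k^+(\lambda)\big)<\infty.\tag{2.3}$$

*When they hold, $K(G,F)<\infty$ implies $G^{-1}\in L_p(w)$, and the rate function is $f\mapsto\inf\{K(G,F):G^{-1}=f\text{ in }L_p(w)\}$.*

The map $f\mapsto\int af$ is continuous on $L_1(|a|)$, so the contraction principle gives a first result on L-statistics.

**Corollary 2.3.** *Let $a:(0,1)\to\mathbb R^k$ be integrable. If condition (c) of Theorem 2.2 holds with $p=1$ and $w=|a|$, then $A_n$ satisfies the LDP with good rate function $I_0$.*

**Remark 2.4.** Condition (1.2) and its lower counterpart imply the hypothesis of Corollary 2.3. Indeed, let $z\in D_\varepsilon$ satisfy $C_+(z)\le c$. Then $s\,h_+(z(s))\le c$, so that $z(s)\le F^{-1}(1-e^{-2c/s})^+$. By (1.2), $Y_+(z)\to0$ uniformly over such profiles as $\varepsilon\to0$. Hence $\Phi_+=\infty$ on $(0,\infty]$, and the lower tail is symmetric. Example 2.8 shows that the converse implication is false.

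For real scores we can go beyond (2.3).

**Theorem 2.5.** *Let $a\in L_1(0,1)$ be real, and assume one of the following.*

*(i) There are $\sigma_-,\sigma_+\in\{-1,1\}$ such that $\sigma_-a\ge0$ a.e. near $0$ and $\sigma_+a\ge0$ a.e. near $1$. The law $F$ is arbitrary.*

*(ii) $E|X|^q<\infty$ for every $q>0$.*

*Then $A_n$ satisfies the LDP in $\mathbb R$, and the rate function $J$ is the largest lower semicontinuous minorant of $I_0$. Under (i), with $\Phi_\pm$ computed for $p=1$ and $w=|a|$,*

$$J(r)=\inf\Big\{K(G,F)+\Phi_-(m_-)+\Phi_+(m_+):\int aG^{-1}-\sigma_-m_-+\sigma_+m_+=r\Big\},\tag{2.4}$$

*where $m_\pm\in[0,\infty)$ and $\int|aG^{-1}|<\infty$. In this case $J$ is good if and only if $\Phi_-(\infty)=\Phi_+(\infty)=\infty$.*

### 2.2 Examples

For power weights the endpoint costs can be computed with no regularity assumption on $F$.

**Proposition 2.6.** *Fix a sign, and suppose that $W_\pm(s)\sim\kappa s^\gamma$ as $s\to0$, with $\kappa,\gamma>0$.*

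*(a) If $\gamma\ge1$, then $\Phi_\pm(m)=\theta_\pm(m/\kappa)^{1/\gamma}$, where*

$$\theta_\pm=\liminf_{x\to\infty}\frac{h_\pm(x)}{x^{p/\gamma}}=\sup\big\{t\ge0:E\exp\big(t(X^\pm)^{p/\gamma}\big)<\infty\big\}\in[0,\infty].$$

*(b) If $\gamma<1$, then $\Phi_\pm=\infty$ on $(0,\infty]$ when*

$$\sum_{j\ge j_0}\big(2^{jp}\,h_\pm(2^j)^{-\gamma}\big)^{1/(1-\gamma)}<\infty,$$

*and $\Phi_\pm\equiv0$ otherwise. Here $j_0$ is any integer with $h_\pm(2^{j_0})>0$.*

**Example 2.7.** *Constant weight.* For $w=1$ we get $\Phi_\pm(m)=\theta_\pm m$. Condition (b) of Theorem 2.2 then says that $|X|^p$ has all its exponential moments, which is the condition of Theorem 1.1. For $p=2$ we recover [2, Theorem 2.1], with rate function $K(\cdot,F)$.

In the next two examples $p=1$, $w=a$ and $X\ge0$, so that $\Phi_-=\infty$ on $(0,\infty]$.

**Example 2.8.** *Weibull tails.* Let $a(t)=\gamma(1-t)^{\gamma-1}$ and $P(X>x)=\exp(-x^\alpha)$, with $\alpha,\gamma>0$. For $m>0$, Proposition 2.6 gives

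$$\Phi_+(m)=\begin{cases}\infty&\text{if }\alpha\gamma>1,\\ m^\alpha&\text{if }\alpha\gamma=1\text{ and }\alpha\le1,\\ 0&\text{otherwise.}\end{cases}$$

Theorem 2.5 applies in all three cases, whereas (1.2) holds only in the first.

Now take $\gamma=2$ and $P(X>x)=\exp\big(-\sqrt{x\log(e+x)}\big)$. Then $\theta_+=\infty$, so Corollary 2.3 applies. Theorem 1.1 does not, because $X$ has no exponential moment. Condition (1.2) also fails, because $F^{-1}(1-e^{-c/s})\sim c^2/(2s^2\log(1/s))$.

**Example 2.9.** *A constant endpoint cost.* Let $P(X>x)=x^{-\alpha}$ for $x\ge1$, and choose $a\ge0$ with $W_+(s)=e^{-\kappa/s}$, where $\alpha,\kappa>0$. Then $\Phi_+(m)=\alpha\kappa$ for every $m>0$.

Indeed, the profile $me^{\kappa/s}1_{(0,s)}$ has yield $m$, and its cost tends to $\alpha\kappa$ as $s\to0$. Conversely, let $0<c<\alpha\kappa$, $z\in D_\varepsilon$ and $C_+(z)\le c$. Then $|\{z>x\}|\le c/(\alpha\log x)$ for $x>1$. By (2.1),

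$$Y_+(z)\le\int_0^\infty\min\big(W_+(\varepsilon),x^{-\alpha\kappa/c}\big)\,dx,$$

which tends to $0$ with $\varepsilon$. In particular $J(r)\le\alpha\kappa$ for all $r\ge\int aF^{-1}$.

Finally, Theorem 2.5 can fail when neither of its hypotheses holds.

**Proposition 2.10.** *Let $\alpha>0$ and $P(X>x)=x^{-\alpha}$ for $x\ge1$. There is a continuous score $a:[0,1]\to\mathbb R$ such that $A_n$ satisfies no LDP with speed $n$.*

### 2.3 LDP for normalized L-statistics

Let $\bar X_n$ and $s_n^2$ be the mean and the variance of $F_n$, and put $A_n^N=\int a\,(F_n^{-1}-\bar X_n)/s_n$. D'Agostino's statistic for testing normality corresponds to $a(t)=t-1/2$. The LDP for $A_n^N$ in [2, Corollary 2.11] has a tail hypothesis that excludes Gaussian samples. The following version includes them. In the Gaussian case it is closely related to the LDP on spheres of [1, 7].

**Corollary 2.11.** *Let $F$ be continuous, let $a\in L_2(0,1)$, and suppose that $\theta=\sup\{t:Ee^{tX^2}<\infty\}>0$. Then $(A_n^N)_{n\ge2}$ satisfies the LDP with good rate function*

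$$r\mapsto\inf\Big\{K(G,F)+\theta m:\ G^{-1}\in L_2,\ 0\le m<\infty,\ \frac{\int a\,(G^{-1}-\int G^{-1})}{\sqrt{\operatorname{Var}(G)+m}}=r\Big\}.$$

*Proof.* Use Theorem 2.1 with $p=2$ and $w=1$. Then $\Phi_\pm(m)=\theta_\pm m$ and $\min(\theta_-,\theta_+)=\theta$. Consider the set

$$\Big\{(g,u_-,u_+):\ S_\pm(g)\le u_\pm<\infty,\ u_-+u_+>\Big(\int g\Big)^2\Big\}.$$

It contains $Z_n$ almost surely. It also contains $\{I<\infty\}$, by Lemma 2.12(c) below and because any $G\ll F$ is nondegenerate. Convergence in this set implies that the first coordinates converge a.e. and are bounded in $L_2$, hence converge weakly in $L_2$. Therefore

$$(g,u_-,u_+)\mapsto\frac{\int a\,(g-\int g)}{\big(u_-+u_+-(\int g)^2\big)^{1/2}}$$

is continuous there, and Proposition 4.2 gives the result. □

### 2.4 Proofs

When an argument is given for one sign, the other follows on replacing $X$ by $-X$ and $w(t)$ by $w(1-t)$. The profile $s\mapsto G^{-1}(1-s)^+$ has yield $S_+(G^{-1})$. Hence (2.1) gives

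$$S_+(G^{-1})=\int_0^\infty W_+\big(1-G(x)\big)\,d(x^p).\tag{2.5}$$

**Lemma 2.12.**

*(a) For $0<\tau<1$, $E\exp(\tau h_\pm(X^\pm))\le(1-\tau)^{-1}$.*

*(b) $S_\pm$ is lower semicontinuous on $\mathcal M$. If $b\in L_1$ vanishes near $1$, then $g\mapsto\int b\,(g^+)^p$ is finite and continuous on $\mathcal M$. The same holds for $\int b\,(g^-)^p$ if $b$ vanishes near $0$.*

*(c) If $u_\pm=\infty$, then $I(g,u_-,u_+)\ge\Phi_\pm(\infty)$.*

*(d) Let $K(G,F)<\infty$ and $g=G^{-1}$. There are compactly supported laws $G_\eta$, with quantile functions $g_\eta$, such that $g_\eta^\pm\le g^\pm+|g(1/2)|$ and, as $\eta\to0$,*

$$g_\eta\to g\ \text{ in }\mathcal M,\qquad S_\pm(g_\eta)\to S_\pm(g),\qquad\limsup K(G_\eta,F)\le K(G,F).$$

*Proof.* (a) For $y>0$, the set $\{x:h_+(x)\ge y\}$ is a half-line, and $P(X^+\ge x)\le e^{-y}$ at each of its points. Hence $P(h_+(X^+)\ge y)\le e^{-y}$, which gives the bound.

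(b) The first assertion is Fatou's lemma. For the second, let $g_j\to g$ and choose a continuity point $t_0$ of $g$ such that $b=0$ on $(t_0,1)$. On $(0,t_0)$ we have $g_j^+\le\sup_jg_j(t_0)^+<\infty$, so dominated convergence applies.

(c) Let $u_+=\infty$ and $g=G^{-1}$. The claim is immediate unless $K(G,F)<\infty$ and $S_+(g)=\infty$. In that case put $z(s)=g(1-s)^+$. By (4.1) and (a),

$$C_+(z)=\int h_+(x^+)\,dG(x)\le2K(G,F)+2\log2<\infty.$$

The profiles $z1_{(0,\varepsilon)}$ therefore have costs tending to $0$. Their yields are infinite, since $z$ is bounded on $[\varepsilon,1)$. Thus $\Phi_+\equiv0$.

(d) For $\eta<1/2$ take $g_\eta(t)=g(\eta+(1-2\eta)t)$. This value lies between $g(t)$ and $g(1/2)$, and tends to $g(t)$ at continuity points. Fatou's lemma and dominated convergence give $S_\pm(g_\eta)\to S_\pm(g)$. Moreover $dG_\eta/dG=\rho_\eta/(1-2\eta)$, where $0\le\rho_\eta\le1$ and $\int(1-\rho_\eta)\,dG=2\eta$. Since $\log(dG/dF)\in L_1(G)$,

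$$K(G_\eta,F)\le\frac1{1-2\eta}\int\rho_\eta\log\frac{dG}{dF}\,dG-\log(1-2\eta)\longrightarrow K(G,F).\qquad\square$$

**Lemma 2.13.** *Let $\Theta$ be either $\Sigma$ or the map $g\mapsto\int ag$, with $a\in L_1$. If $H$ has compact support and $O$ is an open set containing $\Theta(H^{-1})$, then*

$$\liminf_n\frac1n\log P\big(\Theta(F_n^{-1})\in O\big)\ge-K(H,F).$$

*Proof.* We may assume that $K(H,F)<\infty$. Let $[-M,M]$ carry $H$, and let $F^M$ be $F$ conditioned on this interval. By dominated convergence, $\Theta$ is continuous on $\{g:|g|\le M\}$. Condition on the whole sample lying in $[-M,M]$, and apply Sanov's theorem on that interval. The lower limit is at least $\log F([-M,M])-K(H,F^M)$, which equals $-K(H,F)$. □

**Lemma 2.14.** *If $I(\xi)<\infty$, there are compactly supported laws $H_j$ such that $\Sigma(H_j^{-1})\to\xi$ and $\limsup_jK(H_j,F)\le I(\xi)$.*

*Proof.* Write $\xi=(g,u_-,u_+)$ and $m_\pm=u_\pm-S_\pm(g)$. Choose $m'_\pm\in[0,m_\pm)$, or $m'_\pm=0$ if $m_\pm=0$. With $g_\eta$ as in Lemma 2.12(d), the points

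$$\big(g_\eta,\ S_-(g_\eta)+m'_-,\ S_+(g_\eta)+m'_+\big)$$

tend to $\xi$ as $\eta\to0$ and $m_\pm'\uparrow m_\pm$. By a diagonal argument it suffices to prove the following. Given $\delta>0$ and a law $G$ carried by some $[-M,M]$, there are compactly supported laws $H_\varepsilon$ such that

$$K(H_\varepsilon,F)\le K(G,F)+\Phi_-(m_-)+\Phi_+(m_+)+4\delta,\tag{2.6}$$

and such that $H_\varepsilon\to G$ and $S_\pm(H_\varepsilon^{-1})\to S_\pm(G^{-1})+m'_\pm$ as $\varepsilon\to0$.

Let $\varepsilon<1/2$. By (2.2) there are $z_\pm\in D_\varepsilon$ with

$$Y_\pm(z_\pm)\ge m'_\pm,\qquad C_\pm(z_\pm)\le\Phi_\pm(m_\pm)+\delta.$$

We take $z_\pm=0$ if $m_\pm=0$. We may assume that $z_\pm$ takes finitely many values. Indeed, the constraint defining $\varphi_{\pm,\varepsilon}$ is strict, and approximation from below by step profiles does not increase the cost.

For a positive value $x$ of $z_+$, let $F_x^+$ be $F$ conditioned on $[x,L]$. Define $F_x^-$ in the same way from $z_-$ and $[-L,-x]$. As $L\to\infty$, $K(F_x^\pm,F)$ tends to $h_\pm(x)$, which is finite. Fix $L$ so large that

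$$\int_{\{z_\pm>0\}}K\big(F^\pm_{z_\pm(s)},F\big)\,ds\le\Phi_\pm(m_\pm)+2\delta.$$

The measures $\mu_\pm=\int_{\{z_\pm>0\}}F^\pm_{z_\pm(s)}\,ds$ have masses $\varepsilon_\pm\le\varepsilon$. The measure $\mu_+$ is carried by $(0,L]$ and $\mu_-$ by $[-L,0)$. For $t_\pm\in[0,1]$ to be chosen, put

$$H_\varepsilon=(1-t_-\varepsilon_--t_+\varepsilon_+)\,G+t_-\mu_-+t_+\mu_+.$$

Convexity and nonnegativity of $K(\cdot,F)$ give (2.6). Also $\sup_x|H_\varepsilon(x)-G(x)|\le2\varepsilon$, and $1-H_\varepsilon(x)=t_+\mu_+((x,\infty))$ for $x\ge M$. By (2.5) and the uniform continuity of $W_+$,

$$S_+(H_\varepsilon^{-1})=S_+(G^{-1})+R(t_+)+o(1),\qquad R(t)=\int_M^\infty W_+\big(t\mu_+((x,\infty))\big)\,d(x^p),$$

where the error tends to $0$ with $\varepsilon$, uniformly in $t_\pm$.

The function $R$ is continuous and $R(0)=0$. Since $\mu_+((x,\infty))\ge|\{z_+>x\}|$, formula (2.1) gives $R(1)\ge m'_+-M^pW_+(\varepsilon)$. We may therefore choose $t_+$ with $R(t_+)=(m'_+-M^pW_+(\varepsilon))^+$, and this tends to $m'_+$. The parameter $t_-$ is chosen separately in the same way. □

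**Proof of Theorem 2.1.** The sequence $(Z_n)$ is exponentially tight, because $(F_n)$ is and $[0,\infty]^2$ is compact. Lemmas 2.13 and 2.14 give the local lower bound required by Proposition 4.1. It remains to prove, for $\xi=(g,u_-,u_+)$ with $g=G^{-1}$, that

$$\inf_{O\ni\xi}\ \limsup_n\frac1n\log P(Z_n\in O)\le-I(\xi),\tag{2.7}$$

where $O$ runs over open sets.

The set $\{(f,v_-,v_+):v_-\ge S_-(f),\ v_+\ge S_+(f)\}$ is closed by Lemma 2.12(b), and it contains $Z_n$. So we may assume that it contains $\xi$. Put $m_\pm=u_\pm-S_\pm(g)$ and fix $\varepsilon_0\in(0,1)$. If $m_\pm>0$, choose $m'_\pm\in[0,m_\pm)$ and a finite $c_\pm$ with $0\le c_\pm\le\varphi_{\pm,\varepsilon_0}(m'_\pm)$. If $m_\pm=0$, put $c_\pm=0$.

Let $\varepsilon<\min(\varepsilon_0,1/4)$ and $k=\lceil\varepsilon n\rceil$. Suppose that $m_+>0$. The function

$$(f,v_-,v_+)\mapsto v_+-\int_0^{1-\varepsilon}(f^+)^pw$$

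is continuous from $\mathcal X$ to $(-\infty,\infty]$, and its value at $\xi$ is at least $m_+$. It therefore exceeds $m'_+$ near $\xi$. Its value at $Z_n$ is the yield of the profile $F_n^{-1}(1-s)^+1_{\{s<\varepsilon\}}$. When $Z_n$ is near $\xi$, this profile must have cost at least $c_+$. Arguing likewise at the lower end, we find an open set $O\ni\xi$ such that $Z_n\in O$ implies

$$d_L(F_n,G)\le\varepsilon,\qquad\sum_{i\le k}h_-(X_{(i)}^-)\ge nc_-,\qquad\sum_{i>n-k}h_+(X_{(i)}^+)\ge nc_+.$$

For large $n$, deleting the $k$ smallest and the $k$ largest observations changes the empirical distribution function by at most $2k/n\le3\varepsilon$ in supremum norm. There are at most $\binom nk^2\le(en/k)^{2k}$ choices for the two disjoint sets of deleted indices. For each fixed choice, the three groups of variables are independent. A union bound, Markov's inequality and Lemma 2.12(a) give, for $0<\tau<1$,

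$$P(Z_n\in O)\le\Big(\frac{en}{k(1-\tau)}\Big)^{2k}e^{-\tau n(c_-+c_+)}\,P\big(d_L(F_{n-2k},G)\le4\varepsilon\big).$$

By Sanov's theorem, the left side of (2.7) is at most

$$2\varepsilon\log\frac e{\varepsilon(1-\tau)}-\tau(c_-+c_+)-(1-2\varepsilon)\inf\{K(H,F):d_L(H,G)\le4\varepsilon\}.$$

Let $\varepsilon\to0$ and then $\tau\to1$. Lower semicontinuity of $K(\cdot,F)$ gives the bound $-K(G,F)-c_--c_+$. Optimizing over $c_\pm$, $m'_\pm$ and $\varepsilon_0$ proves (2.7). □

**Proof of Theorem 2.2.** *(b) implies (a).* The Borel set $\Gamma=\{\Sigma(g):S_-(g)+S_+(g)<\infty\}$ contains $Z_n$. By (b) and Lemma 2.12(c), it contains $\{I<\infty\}$. Since $I(\Sigma(G^{-1}))=K(G,F)$, finite information implies $G^{-1}\in L_p(w)$. The map $\Sigma(g)\mapsto g$ is continuous from $\Gamma$ to $L_p(w)$, because a.e. convergence together with convergence of the norms implies convergence in $L_p(w)$. Proposition 4.2 gives (a), with the stated rate function.

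*(a) implies (b).* Suppose that $\Phi_+(m)<c<\infty$ for some $m>0$, and let $0<m'<m$. By Proposition 4.4 there is a compact set $\mathcal K\subset L_p(w)$ with

$$\limsup_n\frac1n\log P(F_n^{-1}\notin\mathcal K)<-c.$$

By compactness there is $\varepsilon$ such that $\int_{1-\varepsilon}^1|f|^pw\le m'$ for all $f\in\mathcal K$. Choose $z\in D_\varepsilon$ with $Y_+(z)>m'$ and $C_+(z)\le c$, and put $z(1)=0$. The event $\{X_i^+\ge z(i/n)\text{ for all }i\le n\}$ has probability

$$\exp\Big(-\sum_{i=1}^nh_+(z(i/n))\Big)\ge e^{-nc}.$$

On this event $F_n^{-1}(1-s)^+\ge z(\lceil ns\rceil/n)$ for a.e. $s$. By Fatou's lemma, $\int_0^\varepsilon z(\lceil ns\rceil/n)^pw_+(s)\,ds>m'$ for large $n$. The event then forces $F_n^{-1}\notin\mathcal K$, a contradiction.

For the remaining implications we fix a sign and omit it.

*(c) implies (b).* Let $m',c>0$, and let $z\in D_{2^{-N}}$ satisfy $C(z)\le c$. Put $x_k=z(2^{-k-1})$. By monotonicity,

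$$Y(z)\le\sum_{k\ge N}\omega_kx_k^p,\qquad\sum_{k\ge N}2^{-k}h(x_k)\le4c.$$

For $\lambda\ge4c$, each $x_k$ is admissible in the definition of $d_k(\lambda)$. Hence

$$\lambda Y(z)\le4c+\sum_{k\ge N}d_k(\lambda).$$

Taking $\lambda$ large and then $N$ large, independently of $z$, we get $Y(z)\le m'$. So $\varphi_{2^{-N}}(m')\ge c$. As $m'$ and $c$ are arbitrary, (b) follows.

*(b) implies (c).* Suppose that $\sum_kd_k(\lambda)=\infty$. Choose $x_k\ge0$ such that $y_k=2^{-k}h(x_k)$ satisfies

$$y_k\le\lambda,\qquad\lambda\omega_kx_k^p\ge y_k+d_k(\lambda)/2.$$

Given $N$, let $N'\ge N$ be the first index with $\sum_{k=N}^{N'}\lambda\omega_kx_k^p>1$. Then $\sum_{k=N}^{N'}y_k\le1+\lambda$. The profile $z=\max_{N\le k\le N'}x_k1_{(0,2^{-k})}$ lies in $D_{2^{-N}}$, has cost at most $1+\lambda$, and has yield greater than $1/\lambda$. As $N$ is arbitrary, $\Phi(1/\lambda)\le1+\lambda$, and (b) fails. □

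**Proof of Theorem 2.5 under (i).** Take $p=1$ and $w=|a|$, and put $e_+=\sigma_+$, $e_-=-\sigma_-$. By Lemma 2.12(b),

$$B(g)=\int(a-\sigma_+|a|)\,g^+-\int(a-\sigma_-|a|)\,g^-$$

is finite and continuous on $\mathcal M$. Hence $T(g,u_-,u_+)=B(g)+e_-u_-+e_+u_+$ is continuous on the open set $\mathcal X_0=\mathcal M\times[0,\infty)^2$. We have $T(\Sigma(g))=\int ag$ whenever $\int|ag|<\infty$, and in particular $A_n=T(Z_n)$. The right side of (2.4) equals

$$J_1(r)=\inf\{I(\xi):\xi\in\mathcal X_0,\ T(\xi)=r\}.$$

The lower bound for open sets, with rate $J_1$, follows at once from Theorem 2.1.

For the upper bound we must examine the points outside $\mathcal X_0$. Given $\delta>0$, condition $F$ on a large compact interval to get a law $G_\delta$ with $K(G_\delta,F)\le\delta$. Put $r_\delta=\int aG_\delta^{-1}$. By the definition of $J_1$,

$$J_1(r)\le\delta+\Phi_\pm(\infty)\quad\text{whenever }e_\pm(r-r_\delta)\ge0.\tag{2.8}$$

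Let $\xi_j\in\mathcal X_0$ converge to $\xi=(g,u_-,u_+)\in\mathcal X$, and put $r_j=T(\xi_j)$. One of the following cases occurs. The conclusions in the last two come from (2.8) and Lemma 2.12(c).

1. $\xi\in\mathcal X_0$. Then $r_j\to T(\xi)$ and $J_1(T(\xi))\le I(\xi)$.
2. $u_-=u_+=\infty$ and $e_-=-e_+$. Then $J_1\le I(\xi)$ on all of $\mathbb R$.
3. For some sign, $u_\pm=\infty$ and $e_\pm r_j\to+\infty$. Then $\limsup_jJ_1(r_j)\le I(\xi)$.

Let $U\subset\mathbb R$ be closed. The three cases show that $I\ge\inf_UJ_1$ on the closure of $T^{-1}(U)$ in $\mathcal X$. Theorem 2.1, applied to this closure, gives the upper bound for $U$.

Next let $r_j\to r\in\mathbb R$ with $J_1(r_j)<c<\infty$. Choose $\xi_j$ with $T(\xi_j)=r_j$ and $I(\xi_j)\le c$. Since $I$ is good, a subsequence converges to some $\xi$ with $I(\xi)\le c$. Case 3 is excluded, so $J_1(r)\le c$. Thus $J_1$ is lower semicontinuous. Clearly $J_1\le I_0$, so $J_1\le J$. Lemma 2.14 and the continuity of $T$ give $J(T(\xi))\le I(\xi)$ on $\mathcal X_0$, so $J\le J_1$.

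Finally, if both $\Phi_\pm(\infty)$ are infinite, the compact level sets of $I$ lie in $\mathcal X_0$. The level sets of $J$ are then bounded, and $J$ is good. Otherwise (2.8) shows that $J$ is bounded on a half-line. □

**Proof of Theorem 2.5 under (ii).** Let $K(G,F)<\infty$ and $\int|aG^{-1}|<\infty$. The approximations of Lemma 2.12(d) satisfy $\int ag_\eta\to\int aG^{-1}$, by dominated convergence. Since $I_0$ and $J$ have the same infimum over each open set, Lemma 2.13 gives the lower bound.

For the upper bound we adapt the method of types [3, Section 2.1.1]. Fix $\delta>0$. For $j\in\mathbb Z$ put $B_j=[j\delta,(j+1)\delta)$, and let $n_j$ be the number of observations in $B_j$. The random law $G_n=\sum_j(n_j/n)F(\cdot\mid B_j)$ has compact support and gives each cell the same mass as $F_n$. Hence

$$\Big|A_n-\int aG_n^{-1}\Big|\le\delta\|a\|_1.\tag{2.9}$$

The quantity $K_n=K(G_n,F)$ depends only on the vector $(n_j)$. Each possible value of this vector has probability at most $e^{-nK_n}$.

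Fix $0<\tau<1$ and $N\ge1$. Put

$$f_j=\frac{2\log|j|}{1-\tau}\ \text{ for }|j|>N,\qquad f_j=0\ \text{ for }|j|\le N,\qquad\Lambda_N=\log\sum_jF(B_j)e^{f_j}.$$

By (ii), $\Lambda_N$ is finite and decreases to $0$ as $N\to\infty$. By (4.1), $nK_n\ge\sum_jn_jf_j-n\Lambda_N$. Summing over the possible vectors, we get

$$Ee^{\tau nK_n}\le\sum_{(n_j)}e^{-(1-\tau)nK_n}\le e^{n\Lambda_N}(n+1)^{2N+1}\prod_{|j|>N}(1-j^{-2})^{-1}.$$

The product converges. Apply Markov's inequality and let $n\to\infty$, $N\to\infty$ and $\tau\to1$, in this order. For every $c>0$ we obtain

$$\limsup_n\frac1n\log P(K_n>c)\le-c.\tag{2.10}$$

Now let $U\subset\mathbb R$ be closed and nonempty, and let $0<c<\inf_UJ$. The set

$$\Big\{\int aG^{-1}:G\text{ has compact support},\ K(G,F)\le c\Big\}$$

is an interval, because $K(\cdot,F)$ is convex and $\int aG^{-1}$ is continuous along mixtures of two compactly supported laws. On its closure $J\le c$, so this closure is disjoint from $U$. A closed interval and a closed subset of $\mathbb R$ that are disjoint lie at positive distance from each other. For small $\delta$, (2.9) therefore shows that $A_n\in U$ implies $K_n>c$. The upper bound follows from (2.10). □

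**Proof of Proposition 2.6.** We omit the sign.

(a) The two expressions for $\theta$ agree, by Markov's inequality and integration of the tail. Let $0<t<\theta$ and $\kappa'>\kappa$. There is $b\ge0$ such that $h(x)\ge tx^{p/\gamma}-b$ for all $x\ge0$. For small $\varepsilon$ we have $W(s)\le\kappa's^\gamma$ on $[0,\varepsilon]$. Let $z\in D_\varepsilon$ have finite cost, and put $y=z^{p/\gamma}$. Using (2.1) and the inequality $sy(s)\le\int_0^sy$, we get

$$Y(z)\le\kappa'\int_0^\varepsilon\gamma s^{\gamma-1}y(s)^\gamma\,ds\le\kappa'\int_0^\varepsilon\gamma\,y(s)\Big(\int_0^sy\Big)^{\gamma-1}ds=\kappa'\Big(\int_0^\varepsilon y\Big)^\gamma.$$

Thus $C(z)\ge t\,(Y(z)/\kappa')^{1/\gamma}-b\varepsilon$, which gives $\Phi(m)\ge\theta(m/\kappa)^{1/\gamma}$.

Conversely, let $\theta<\infty$ and $0<m<\infty$. Take $x_j\to\infty$ with $h(x_j)/x_j^{p/\gamma}\to\theta$, and put $s_j=(m/\kappa)^{1/\gamma}x_j^{-p/\gamma}$. The yields of the profiles $x_j1_{(0,s_j)}$ tend to $m$, and their costs tend to $\theta(m/\kappa)^{1/\gamma}$. This gives the reverse inequality. The case $m=\infty$ follows from (2.2).

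(b) There are positive constants with $k_1s^\gamma\le W(s)\le k_2s^\gamma$ on $[0,1]$. Put $b_j=2^{jp}h(2^j)^{-\gamma}$ and $q=1/(1-\gamma)$. Let $z\in D_\varepsilon$ have finite cost, and put $\ell_i=|\{2^i\le z<2^{i+1}\}|$. Then $\sum_i\ell_ih(2^i)\le C(z)$. For $N\ge j_0$, formula (2.1), the subadditivity of $s^\gamma$ and Hölder's inequality give

$$Y(z)-2^{Np}W(\varepsilon)\le k_2\sum_{j\ge N}2^{(j+1)p}\sum_{i\ge j}\ell_i^\gamma\le k_3\sum_{i\ge N}2^{ip}\ell_i^\gamma\le k_3\,C(z)^\gamma\Big(\sum_{i\ge N}b_i^q\Big)^{1/q},$$

with $k_3$ depending only on $k_2$ and $p$. If the series converges, choose $N$ large and then $\varepsilon$ small. The yield is then uniformly small over profiles of bounded cost, so $\Phi=\infty$ on $(0,\infty]$.

If the series diverges, then $h$ is finite everywhere. For $\delta>0$ and $N'\ge N\ge j_0$, put

$$\beta=\sum_{j=N}^{N'}b_j^q,\qquad s_j=\frac{\delta\,b_j^q}{\beta\,h(2^j)},\qquad z=\max_{N\le j\le N'}2^j1_{(0,s_j)}.$$

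Then $C(z)\le\delta$, and $z\in D_\varepsilon$ as soon as $\delta/h(2^N)\le\varepsilon$. Since $1+q\gamma=q$,

$$Y(z)\ge\frac{k_1}2\sum_{j=N}^{N'}2^{jp}s_j^\gamma=\frac{k_1}2\,\delta^\gamma\beta^{1-\gamma}.$$

This tends to infinity with $N'$, so $\Phi\equiv0$. □

**Proof of Proposition 2.10.** We use scores $a(t)=b'(1-t)$, where $b\in C^1([0,1])$ and $b(0)=0$. If $G$ is carried by $[1,\infty)$ and $\int|aG^{-1}|<\infty$, Fubini's theorem gives

$$\int aG^{-1}=\int_0^\infty b\big(1-G(x)\big)\,dx.\tag{2.11}$$

Choose $\eta\in(0,1/4)$ so small that

$$c_\eta:=(1-\eta)\big(\alpha(1-\eta)+1-3\eta\big)>\alpha+\tfrac12.$$

Take $C^1$ functions $\chi,\psi:[0,\infty)\to[0,1]$ as follows. The function $\chi$ vanishes outside $(1-\eta,1+\eta)$ and $\chi(1)=1$. The function $\psi$ vanishes outside $(\eta/2,1-\eta)$ and equals $1$ on $[\eta,1-2\eta]$. Put

$$b_n(s)=e^{-n}\chi(ns)-n^{-2}\psi(ns).$$

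*Step 1.* We claim that there is $n_0\ge2$ such that

$$\int_0^\infty b_n\big(1-G(x)\big)\,dx\le\frac1n\quad\text{whenever }n\ge n_0\text{ and }K(G,F)\le\alpha+\tfrac12.\tag{2.12}$$

Such a $G$ is continuous. Let $x_0\le x_1\le x_2$ be points at which $n(1-G)$ equals $1-\eta$, $1-2\eta$ and $\eta$ respectively. The integral is at most $e^{-n}x_0-n^{-2}(x_2-x_1)$. If it exceeds $1/n$, then $x_0>e^n/n$ and $x_2-x_1<n^2e^{-n}x_0$. Consequently

$$F([x_0,\infty))\le n^\alpha e^{-\alpha n},\qquad F([x_1,x_2])\le\alpha n^{\alpha+2}e^{-(\alpha+1)n}.$$

Apply (4.1) with $f=(1-\eta)n\,(\alpha1_{[x_0,\infty)}+1_{[x_1,x_2]})$. This gives

$$K(G,F)\ge c_\eta-\log\big(1+n^\alpha e^{-\eta\alpha n}+\alpha n^{\alpha+2}e^{-\eta(\alpha+1)n}\big).$$

The right side exceeds $\alpha+1/2$ for large $n$, which proves the claim.

*Step 2.* We construct integers $n_0\le n_1<n_1'<n_2<n_2'<\cdots$ with $n_{i+1}>4n_i'/\eta$. In particular $\sum_i1/n_i\le1$. Suppose that $n_1,\dots,n_i$ have been chosen, and let $A_n^{(i)}$ be the L-statistic associated with $b_{n_1}+\dots+b_{n_i}$. Its score vanishes near $0$ and $1$, so Corollary 2.3 applies. By (2.11) and (2.12), its rate function is at least $\alpha+1/2$ on $[2,\infty)$. We can thus choose $n_i'>n_i$ such that

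$$P\big(A^{(i)}_{n_i'}\ge2\big)\le e^{-(\alpha+1/4)n_i'}.\tag{2.13}$$

The functions $b_{n_i}$ have disjoint supports accumulating only at $0$, and $\|b_{n_i}'\|_\infty\to0$. So $b=\sum_ib_{n_i}$ is $C^1$. Let $A_n$ be the associated L-statistic. For $l>i$, the function $b_{n_l}$ vanishes at every multiple of $1/n_i'$. By (2.11), $A_{n_i'}=A^{(i)}_{n_i'}$.

*Step 3.* Let $n=n_i$. Since $b(1/n)=e^{-n}$ and $|b|\le1$, formula (2.11) gives $A_n\ge e^{-n}X_{(n)}-2X_{(n-1)}$. Hence

$$P(A_n\ge3)\ge P\big(X\ge5e^nn^{1/\alpha}\big)\,P\big(X\le n^{1/\alpha}\big)^{n-1}=e^{-\alpha n-o(n)}.$$

If an LDP held, its upper bound would force the infimum of the rate function over $[3,\infty)$ to be at most $\alpha$. Its lower bound would then give $\liminf_nn^{-1}\log P(A_n>2)\ge-\alpha$. This contradicts (2.13). □

## 3 LDP for L-statistics with one exponential moment

In this section $X\ge0$, and we consider the random measure

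$$\nu_n=\frac1n\sum_{i=1}^nX_{(i)}\,\delta_{i/n}$$

in the space of finite positive measures on $[0,1]$, with the weak topology. Integrating a continuous function $a$ against $\nu_n$ gives the L-statistic with coefficients $a(i/n)/n$. Boistard proves an LDP for $\nu_n$ when $X^2$ has all its exponential moments, and by a separate argument when $F$ is the exponential law [2, Theorems 2.3 and 3.3]. Both are cases of the next result.

**Theorem 3.1.** *Let $X\ge0$ and $\theta=\sup\{t\ge0:Ee^{tX}<\infty\}$. Then $\nu_n$ satisfies an LDP with good rate function if and only if $\theta>0$. In that case the rate function is*

$$\nu\mapsto\begin{cases}K(G,F)+\theta m&\text{if }\nu=G^{-1}(t)\,dt+m\,\delta_1\text{ for a law }G\text{ and some }m\ge0,\\ \infty&\text{otherwise.}\end{cases}$$

*Proof.* Take $p=1$ and $w=1$. By Proposition 2.6, $\Phi_+(m)=\theta m$ and $\Phi_-=\infty$ on $(0,\infty]$.

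An LDP for $\nu_n$ with good rate function gives one for its total mass, which is the sample mean. By Theorem 2.5 and the uniqueness of rate functions, this requires $\Phi_+(\infty)=\infty$, that is, $\theta>0$.

Suppose now that $\theta>0$. The set $\{(g,0,u):g\ge0,\ \int g\le u<\infty\}$ contains $Z_n$, and by Lemma 2.12(c) it contains $\{I<\infty\}$. On this set consider the injective map

$$(g,0,u)\mapsto\nu=g\,dt+\Big(u-\int g\Big)\delta_1.$$

For continuous $f$ we have

$$\int f\,d\nu=f(1)\,u+\int_0^1(f-f(1))\,g.$$

The part of the last integral over $(0,1-\varepsilon)$ is continuous in $g$, by Lemma 2.12(b). The remainder is at most $u\sup_{[1-\varepsilon,1]}|f-f(1)|$ in absolute value. So the map is continuous, and Proposition 4.2 gives the stated LDP for the measures $F_n^{-1}(t)\,dt$.

We pass to $\nu_n$ as in [2, Lemma 2.13]. The bounded Lipschitz distance between the two measures is at most $n^{-2}\sum_iX_i$. For $0<t<\theta$, this exceeds $\delta$ with probability at most $e^{-t\delta n^2}(Ee^{tX})^n$. Proposition 4.5 completes the proof. □

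## 4 Appendix

All spaces below are separable metric spaces. A sequence $(\zeta_n)$ satisfies the LDP with a lower semicontinuous rate function $I\ge0$ if, for all open sets $O$ and closed sets $U$,

$$\liminf_n\frac1n\log P(\zeta_n\in O)\ge-\inf_OI,\qquad\limsup_n\frac1n\log P(\zeta_n\in U)\le-\inf_UI.$$

The rate function is then unique. It is *good* if its level sets are compact. The sequence is *exponentially tight* if for each $c>0$ there is a compact set $\mathcal K$ with $\limsup_nn^{-1}\log P(\zeta_n\notin\mathcal K)<-c$.

**Proposition 4.1** ([3, Theorem 4.1.11 and Lemma 1.2.18]). *Let $(\zeta_n)$ be exponentially tight and let $I$ take values in $[0,\infty]$. Suppose that for every $\xi$,*

$$\inf_{O\ni\xi}\limsup_n\frac1n\log P(\zeta_n\in O)\le-I(\xi)\le\inf_{O\ni\xi}\liminf_n\frac1n\log P(\zeta_n\in O),$$

*where $O$ runs over open sets. Then $I$ is a good rate function and $(\zeta_n)$ satisfies the LDP with rate $I$.*

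**Proposition 4.2** (Restriction and contraction, [3, Lemma 4.1.5 and Theorem 4.2.1]). *Let $(\zeta_n)$ satisfy the LDP with good rate function $I$. Let $\Gamma$ be a Borel set containing $\{I<\infty\}$ and, almost surely, every $\zeta_n$. If $T$ is a continuous map defined on $\Gamma$, then $T(\zeta_n)$ satisfies the LDP with good rate function $y\mapsto\inf\{I(\xi):\xi\in\Gamma,\ T(\xi)=y\}$.*

**Proposition 4.3** (Sanov's theorem, [3, Section 6.2]). *The empirical measures of an i.i.d. sample with law $F$ on a Polish space are exponentially tight for the weak topology. They satisfy the LDP with the good convex rate function $K(\cdot,F)$. Moreover, for every measurable $f\ge0$ with $\int e^f\,dF<\infty$,*

$$K(G,F)\ge\int f\,dG-\log\int e^f\,dF.\tag{4.1}$$

**Proposition 4.4** ([9, Lemma 2.6]). *In a Polish space, a sequence satisfying an LDP with good rate function is exponentially tight.*

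**Proposition 4.5** (Exponential equivalence, [3, Theorem 4.2.13]). *Suppose that $n^{-1}\log P(d(\zeta_n,\zeta_n')>\delta)\to-\infty$ for every $\delta>0$. If $(\zeta_n)$ satisfies an LDP with good rate function, then $(\zeta_n')$ satisfies the same LDP.*
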